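\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Deterministic versus Randomized Streaming Algorithms\\ for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether submodular maximization needs randomness is a basic question in combinatorial optimization. In the streaming model it has been studied one constraint at a time, by designing deterministic algorithms that catch up with the randomized ones. To our knowledge, neither a general derandomization nor a separation was known.

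In this paper, we prove both. Let $n$ be the length of the stream and $k$ the maximum size of a solution. For every class of instances closed under deleting elements, a randomized 1-pass algorithm with memory $s$ yields a deterministic 1-pass algorithm with the same approximation ratio and memory $O(k\sqrt{ns}\log n)$, when computation is unrestricted. Hence, whatever the constraint, randomness does not improve the best ratio attainable with memory $n^{1-\Omega(1)}\mathrm{poly}(k)$. With semi-streaming memory, in contrast, randomness is necessary. We construct a family of $d$-knapsack constraints on which a randomized semi-streaming algorithm has ratio $1/18$ for every non-negative submodular function, while no deterministic algorithm storing $\mathrm{poly}(k,\log n)$ elements beats the trivial ratio $1/k$.
\end{abstract}

\section{Introduction}

Submodular functions model diminishing returns, and maximizing one under a constraint is the common form of many selection problems, such as influence maximization \cite{KKT03} and data summarization \cite{BMKK14}. Many of the strongest algorithms for these problems are randomized, particularly when the function is non-monotone. In the offline model, several of them have been derandomized, each time by a new technique \cite{BF18,BF24}.

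In the streaming model, the elements arrive one by one and only a few can be kept. The picture there is similar. Deterministic algorithms attain the optimal ratio $1/2-\epsilon$ under a cardinality constraint if computation is unrestricted \cite{BMKK14,AEFNS22,FNSZ23}, but each further constraint has needed its own argument. Sun, Zhang and Zhang \cite{SZZ23} give deterministic algorithms for non-monotone functions under cardinality and $d$-knapsack constraints. They motivate their work by asking whether randomness is ever really needed, and they close by asking whether deterministic algorithms can match the randomized ratios.

We study this question for all constraints at once. From a theoretical viewpoint, one would like to know if the approximation threshold of a streaming problem can depend on the use of randomness. From a practical viewpoint, a randomized guarantee assumes that the stream does not react to the algorithm, and a deterministic guarantee does not need this assumption.

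\subsection{Our Contribution}

We show that the answer depends on the amount of memory. Call a class of instances \emph{hereditary} if it is closed under deleting elements from the stream. Monotone or non-monotone submodular maximization in adversarial order is hereditary under cardinality, $d$-knapsack, matroid, matching and $p$-system constraints, and under their intersections.

\begin{itemize}
\item \textbf{With sublinear memory, randomness never helps.} On a hereditary class, every randomized 1-pass algorithm with memory $s$ yields a deterministic 1-pass algorithm with the same ratio and memory $O(k\sqrt{ns}\log n)$. So the two kinds of algorithms have the same threshold for memory $n^{1-\Omega(1)}\mathrm{poly}(k)$, even where that threshold is unknown. The overhead is only polynomial for one-way protocols with few players, and for algorithms that seldom update their memory. A weaker bound holds for any constant number of passes.

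\item \textbf{With semi-streaming memory, randomness is necessary.} There is a hereditary class of $d$-knapsack instances, containing every non-negative submodular objective, on which a polynomial-time randomized algorithm has ratio $1/18$ with memory $O(k\log k\log n)$. On the same class, a deterministic algorithm with ratio above $1/k$ must store $2^{\Omega((\log n)^{c})}$ elements, where $c=2^{2-k}$, already for $f(S)=|S|$. Here $k$ is an arbitrarily large constant, and $1/k$ is achieved by the best set of at most one element.
\end{itemize}

Table \ref{tab:main} summarizes the results. They concern memory: the derandomized algorithms may use exponential time and exponentially many queries. The constraints in the separation are built for this purpose, and $d$ grows with $n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{ccccc}
\hline
Constraint & Reference & Ratio & Memory & Type\\
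\hline\hline
Cardinality & \cite{AEFNS22} & $1/2-\epsilon$ & $O_\epsilon(k)$ & Det\\
Matroid & \cite{HMM26} & $0.3178$ & $O(k)$ & Rand\\
$d$-knapsack & \cite{SZZ23} & $\frac1{4(d+1)}-\epsilon$ & $O(\frac{b\log b}{\epsilon})$ & Det\\
\hline\hline
Any hereditary class & (given algorithm) & $\alpha$ & $s$ & Rand\\
\quad 1 pass, $U$ updates & Theorem \ref{thm:few} & $\alpha$ & $O(kU)$ & Det\\
\quad 1 pass & Theorem \ref{thm:one} & $\alpha$ & $O(k\sqrt{ns}\log n)$ & Det\\
\quad $p$ players & Theorem \ref{thm:one} & $\alpha$ & $O(pk^2s\log^2n)$ & Det\\
\quad $q$ passes & Theorem \ref{thm:multi} & $\alpha$ & $n^{1-\Omega_q(1)}(ks\log n)^{O_q(1)}$ & Det\\
\hline\hline
A $d$-knapsack family & Theorem \ref{thm:lower} & $\le 1/k$ & any $\mathrm{poly}(k,\log n)$ & Det\\
The same family & Theorem \ref{thm:rand} & $1/18$ & $O(k\log k\log n)$ & Rand\\
\hline
\end{tabular}
\caption{Streaming non-monotone submodular maximization with unrestricted computation. ``Det'' and ``Rand'' mark deterministic and randomized algorithms.}
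\label{tab:main}
\end{table}

\subsection{Related Work}

Deterministic streaming algorithms for non-monotone functions under particular constraints appear in \cite{CGQ15,AEFNS22,Kuh20,SZZ23}. Hajiaghayi, Mittal and Monemizadeh \cite{HMM26} recently determined the optimal semi-streaming ratios for matroid and cardinality constraints, and for monotone functions under one knapsack. Their algorithms for non-monotone functions are randomized. The lower bounds in \cite{FNSZ23,HKMY22,HMM26} apply to randomized algorithms too, so they give no separation. We use the element-store model of Huang et al.\ \cite{HKMY22}. The $p$-player view of the problem is due to Feldman et al.\ \cite{FNSZ23}.

General streaming problems admit no derandomization like ours. Approximating the number of distinct items takes logarithmic memory with randomness and linear memory without it \cite{AMS99}. Separations are also known for estimating set cover \cite{AKL16} and for graph coloring \cite{ACK22}. What we exploit is that the optimum is witnessed by $k$ elements of the stream.

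Our proofs borrow several ideas. Combining a leave-one-out argument with reweighting or the minimax theorem goes back to Clarkson \cite{Cla95} and to sample compression \cite{MY16}. The use of information and Hellinger distance follows Bar-Yossef et al.\ \cite{BJKS04}, and Lemma \ref{le:chain} is a form of an inequality of Jayram \cite{Jay09}. The tournament in Section \ref{sec:sep} is inspired by selection with imprecise comparisons \cite{AFHN16}.

\subsection{Organization}

Section \ref{sec:pre} fixes the model. Section \ref{sec:derand} gives the derandomization, and Section \ref{sec:sep} gives the separation. Section \ref{sec:con} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[Submodular Function]
A function $f:2^N\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$.
\end{definition}

All our functions are non-negative. We write $f(u\mid S)=f(S\cup\{u\})-f(S)$ and $[m]=\{1,\dots,m\}$.

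\begin{definition}[$d$-Knapsack]
A $d$-knapsack constraint has $d$ rows and a capacity $b$. Each element has a cost in each row. A set is feasible if its total cost in every row is at most $b$.
\end{definition}

\begin{definition}[Hereditary Class]
An instance consists of a stream $N$ of distinct elements, a function $f$ and a family $\mathcal I\subseteq 2^N$ of feasible sets. A class of instances is hereditary if, for every instance in it and every $Y\subseteq N$, the substream $Y$ with the restrictions of $f$ and $\mathcal I$ is also in it.
\end{definition}

Algorithms are given upper bounds $n\ge2$ on $|N|$ and $k\ge1$ on the size of a feasible set. We write $O$ for an optimal feasible set and $\OPT=f(O)$.

\begin{definition}[Streaming Algorithm]
An algorithm with memory $s$ has $s$ registers, each holding an element or $O(\log n)$ bits. Their content is its configuration. It can read the names and costs of the stored elements and of the current one, and query $f$ and $\mathcal I$ on sets of these elements. Computation is unrestricted, but only the configuration survives until the next arrival. The output is a feasible set of stored elements.
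\end{definition}

A randomized algorithm $A$ is a distribution over deterministic algorithms $A_r$. The finite seed $r$ is free and does not count as memory. Coins tossed during the run can be put in the seed, indexed by the pass and the name of the current element.

We say that $A$ has \emph{ratio $\alpha$} if on every instance its output has value at least $\alpha\OPT$ with probability at least $2/3$. Guarantees in expectation reduce to this. An output of expected value $\alpha\OPT$ has value at least $(\alpha-\epsilon)\OPT$ with probability at least $\epsilon$, so the best of $\lceil2/\epsilon\rceil$ copies has ratio $\alpha-\epsilon$.

In a \emph{$p$-player protocol}, the stream is cut into $p$ consecutive blocks. Player $t$ sees block $t$ and a message of $s$ registers from player $t-1$, and then sends a message to player $t+1$. The last player gives the output. The seed is shared.

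For distributions $P,Q$ on a finite set, the total variation distance and the squared Hellinger distance are
\[
\Delta(P,Q)=\E_{x\sim P}\Big(1-\frac{Q(x)}{P(x)}\Big)_+,\qquad
H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}=\frac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .
\]
We apply them to random variables through their laws. Both lie in $[0,1]$, are jointly convex, and do not increase when the same function is applied to both arguments. Also $\Delta\le\sqrt{2H^2}$. We use three known results.

\begin{lemma}[\cite{BJKS04}]\label{le:info}
If $z$ is a uniform bit and $\Phi$ has law $P_z$ given $z$, then the mutual information, in bits, satisfies $I(z;\Phi)\ge H^2(P_0,P_1)$.
\end{lemma}

\begin{lemma}[\cite{BFNS14}]\label{le:half}
If $g$ is non-negative and submodular, and a random set $S$ contains each element with probability at most $1/2$, then $\E g(S)\ge g(\emptyset)/2$.
\end{lemma}

\begin{lemma}[\cite{FKK18}]\label{le:matroid}
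For a non-negative submodular function and a matroid of rank at most $k$, there is a polynomial-time randomized 1-pass algorithm with memory $O(k)$ and expected value at least $\OPT/(3+2\sqrt2)\ge\OPT/6$.
\end{lemma}

\section{Derandomization for Arbitrary Constraints}\label{sec:derand}

In this section, $A$ is a randomized algorithm with ratio $\alpha$ and memory $s$ on a hereditary class. Over all substreams of a fixed instance, it has at most $2^\sigma$ configurations, where $1\le\sigma=O(s\log n)$. Submodularity will not be needed.

We do not look for a good seed. Instead, we store a set $R$ that supports a random substream on which $A$ would not notice the insertion of an optimal solution. We first do this for algorithms with few updates, then for one block of a general stream, and finally for one or several passes.

\begin{lemma}\label{le:transfer}
Let $c(r,Y)$ be the final configuration of $A_r$ on the substream $Y$. Let $Y$ be a random subset of $R\subseteq N$, independent of $r$, such that
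\[
\Delta\big((r,c(r,Y)),\,(r,c(r,Y\cup O))\big)\le 1/2 .
\]
Then $R$ contains a feasible set of value at least $\alpha\OPT$.
\end{lemma}

\begin{proof}
Every outcome of $Y\cup O$ is an instance of the class with optimum $\OPT$. On it, $A$ outputs a feasible set of value at least $\alpha\OPT$ with probability at least $2/3$. The output is a function of the seed and the final configuration, so on $Y$ the same event has probability at least $1/6$. On $Y$, the output is a subset of $R$.
\end{proof}

\subsection{Derandomization for Few Updates}

An \emph{update} is an arrival at which the configuration changes.

\begin{theorem}\label{thm:few}
Suppose that $A$ makes 1 pass and at most $U$ updates in expectation on every instance. Then a deterministic 1-pass algorithm has ratio $\alpha$ and stores at most $2kU$ elements.
\end{theorem}

\begin{proof}
Start with $R=\emptyset$. Append an arriving element $u$ to $R$ if $A$, after reading the current $R$, would update on $u$ with probability more than $1/(2k)$. At the end, return the best feasible subset of $R$.

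Each element of $R$ contributes more than $1/(2k)$ to the expected number of updates on the instance $R$, so $|R|\le2kU$. By a union bound, with probability at least $1/2$ no $o\in O\setminus R$ changes the configuration reached on the part of $R$ preceding $o$. For such seeds, the runs on $R$ and on $R\cup O$ end in the same configuration. Apply Lemma \ref{le:transfer} with $Y=R$.
\end{proof}

\subsection{Derandomization for One Block}

In general, $A$ may react to every element, for instance by hashing the stream. We then hide insertions behind a random input.

A \emph{list} over a set $B$ is a sequence $V=(W_1,\dots,W_m)$ of non-empty subsets of $B$, and its size is $\|V\|=\sum_i|W_i|$. Let $X_V$ be the union of a random sublist that contains each $W_i$ independently with probability $1/2$. A \emph{mask} is a sequence of lists $(V_1,\dots,V_L)$. We identify it with the random set $X=X_{V_\ell}$, where $\ell$ is uniform in $[L]$. A mask, with the stream positions of its elements, fits in $O(L+\sum_\ell\|V_\ell\|)$ registers.

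\begin{lemma}[Masking]\label{le:mask}
Let $|B|\le n$ and $0<\eta<1$. Let $\omega$ be a finite random variable, and let $\Phi(\omega,\cdot)$ be a function on subsets of $B$ that takes at most $2^\sigma$ values for each $\omega$. There is a mask $X$ over $B$, fitting in $O(\sigma\eta^{-2}\log n)$ registers, such that
\begin{equation}\label{eq:mask}
\E_\omega\, H^2\big(\Phi(\omega,X),\Phi(\omega,X\cup W)\big)\le\eta|W|\qquad\text{for every }W\subseteq B .
\end{equation}
Here $X$ is independent of $\omega$, and $H^2$ is taken for fixed $\omega$.
\end{lemma}

\begin{proof}
Let $e(V,W)\in[0,1]$ be the left side of \eqref{eq:mask} for $X=X_V$. Only non-empty $W$ matter.

\emph{Step 1: leaving one set out.} Let $V=(W_1,\dots,W_{m+1})$, and let $V_{-i}$ be $V$ without its $i$-th entry. Let $z_1,\dots,z_{m+1}$ be the independent bits defining $X_V$, and put $\Phi=\Phi(\omega,X_V)$. Given $z_i=0$ the set $X_V$ is distributed as $X_{V_{-i}}$, and given $z_i=1$ as $X_{V_{-i}}\cup W_i$. By Lemma \ref{le:info} and independence,
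\begin{equation}\label{eq:loo}
\sum_{i=1}^{m+1}e(V_{-i},W_i)\le\sum_{i=1}^{m+1}I(z_i;\Phi\mid\omega)\le I(z_1,\dots,z_{m+1};\Phi\mid\omega)\le\sigma .
\end{equation}

\emph{Step 2: a game.} Put $M=8\sigma/\eta$. One player chooses a list $V$ with at most $M$ entries, the other chooses a non-empty $W\subseteq B$, and the first pays
\[
\frac{e(V,W)}{|W|}+\frac{\eta\|V\|}{8M}.
\]
Let $\mu$ be any distribution of $W$. Put $Z=\E_\mu[1/|W|]\le1$, and define the distribution $\nu(W)=\mu(W)/(Z|W|)$. Let $V$ consist of $m=\lfloor ZM\rfloor$ independent samples from $\nu$. Applying \eqref{eq:loo} to $m+1$ independent samples and using symmetry,
\[
\E_{V,\,W\sim\mu}\frac{e(V,W)}{|W|}=Z\,\E_{V,\,W\sim\nu}\,e(V,W)\le\frac{Z\sigma}{m+1}\le\frac\sigma M=\frac\eta8 .
\]
Also $\E\|V\|=m/Z\le M$, so the expected payment is at most $\eta/4$. By the minimax theorem, one distribution of $V$ pays at most $\eta/4$ against every $W$. Both terms of the payment are non-negative, so this distribution satisfies
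\[
\E\|V\|\le2M\qquad\text{and}\qquad \E\, e(V,W)\le\eta|W|/4\quad\text{for every }W .
\]

\emph{Step 3: sampling.} Draw $L=\lceil2\eta^{-1}\ln(4n)\rceil$ independent lists from this distribution. If $\Sigma$ is a sum of independent $[0,1]$-valued variables and $\E\Sigma\le x/4$, then $\Pr[\Sigma\ge x]\le4^{-x}\E4^\Sigma\le4^{-x}\mathrm e^{3x/4}\le\mathrm e^{-x/2}$. With $x=L\eta|W|$, this gives
\[
\Pr\Big[\frac1L\sum_\ell e(V_\ell,W)\ge\eta|W|\Big]\le(4n)^{-|W|}.
\]
These bounds sum to at most $1/3$ over all non-empty $W$. By Markov's inequality, $\sum_\ell\|V_\ell\|>4ML$ has probability at most $1/2$. So some outcome avoids all these events. It fits in $O(ML)=O(\sigma\eta^{-2}\log n)$ registers, and it satisfies \eqref{eq:mask} by the joint convexity of $H^2$.
\end{proof}

An algorithm that can evaluate $\Phi$ and knows the law of $\omega$ finds such a mask deterministically, by exhaustive search.

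\subsection{1-Pass Derandomization}

We mask the blocks one after another. The next lemma shows that their errors can be added in squared Hellinger distance.

\begin{lemma}\label{le:chain}
Let $P$ and $Q$ be the laws of two finite Markov chains $(x_0,\dots,x_p)$ with the same initial law and with kernels $P_t$ and $Q_t$. Put $h_t=H^2(P_t(\cdot\mid x_{t-1}),Q_t(\cdot\mid x_{t-1}))$. If $\sum_t\E_Ph_t\le1/100$, then $\Delta(P,Q)\le1/2$.
\end{lemma}

\begin{proof}
Work under $P$. Put $\delta=1/100$ and $\xi_t=\sqrt{Q_t(x_t\mid x_{t-1})/P_t(x_t\mid x_{t-1})}-1$. Given the past, $\xi_t$ has mean $-h_t$ and second moment at most $2h_t$. Hence $\E\sum_t\xi_t^2\le2\delta$, and the martingale $\sum_t(\xi_t+h_t)$ has variance at most $2\delta$. It follows that $\E|\sum_t\xi_t|\le\sqrt{2\delta}+\delta$. We claim that
\[
\Big(1-\prod_t(1+\xi_t)^2\Big)_+\le2\Big|\sum_t\xi_t\Big|+4\sum_t\xi_t^2 .
\]
If some $\xi_t<-1/2$, the right side exceeds $1$. Otherwise $\ln(1+\xi_t)\ge\xi_t-\xi_t^2$ for all $t$, so the product is at least $1+2\sum_t\xi_t-2\sum_t\xi_t^2$. This proves the claim. The product is the likelihood ratio of $Q$ to $P$, so taking expectations gives $\Delta(P,Q)\le2\sqrt{2\delta}+10\delta<1/2$.
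\end{proof}

In Algorithm \ref{alg:one}, the masks are regarded as independent random sets. The algorithm stores their descriptions and never samples them.

\begin{algorithm}[ht]
\caption{1-Pass Derandomization by Masking}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{Input} the algorithm $A$ and a number $p$ of blocks.
\For{$t=1$ to $p$}
\State Read the next block $B_t$ of at most $\lceil n/p\rceil$ elements.
\State Let $\omega=(r,c_{t-1})$, where $c_{t-1}$ is the configuration of $A_r$ after $X_1\cup\dots\cup X_{t-1}$.
\State Let $\Phi(\omega,X)$ be the configuration that $A_r$ reaches from $c_{t-1}$ by reading $X\subseteq B_t$.
\State Find a mask $X_t$ as in Lemma \ref{le:mask}, with $\eta=1/(100k)$.
\State Store $X_t$ and discard the rest of $B_t$.
\EndFor
\State\Return the best feasible set of elements occurring in the masks.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
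The following hold for every hereditary class.
\begin{itemize}
\item If a randomized 1-pass algorithm has ratio $\alpha$ and memory $s$, then a deterministic 1-pass algorithm has ratio $\alpha$ and memory $O(k\sqrt{ns}\log n)$.
\item If a randomized $p$-player protocol has ratio $\alpha$ and messages of size $s$, then a deterministic one has ratio $\alpha$ and messages of size $O(pk^2s\log^2n)$.
\end{itemize}
\end{theorem}

\begin{proof}
All runs of $A$ in lines 4 and 5 involve only elements of $B_t$ and of earlier masks. These elements are stored, so Algorithm \ref{alg:one} can be carried out.

Let $Y=X_1\cup\dots\cup X_p$. The pairs $(r,c_t)$, for $0\le t\le p$, form a Markov chain both on input $Y$ and on input $Y\cup O$. From $\omega=(r,c_{t-1})$, the first chain moves to configuration $\Phi(\omega,X_t)$ and the second to $\Phi(\omega,X_t\cup(O\cap B_t))$. The mask $X_t$ was chosen for the law of $\omega$ in the first chain. Thus \eqref{eq:mask} gives
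\[
\sum_t\E h_t\le\sum_t\eta|O\cap B_t|\le1/100 ,
\]
and Lemmas \ref{le:chain} and \ref{le:transfer} give ratio $\alpha$.

Each mask takes $O(k^2s\log^2n)$ registers, so the memory is $O(n/p+pk^2s\log^2n)$. If $k^2s\log^2n\le n$, take $p=\lceil\sqrt{n/s}/(k\log n)\rceil$. Otherwise, storing the whole stream meets the bound.

For a protocol, use the players' blocks and let $c_t$ be the message of player $t$. The deterministic player $t$ sends $X_1,\dots,X_t$. The last player takes $X_p=B_p$, so that $h_p=0$. The analysis is unchanged.
\end{proof}

\begin{corollary}
On a hereditary class, deterministic and randomized 1-pass algorithms with memory $n^{1-\Omega(1)}\mathrm{poly}(k)$ attain the same ratios. If ratio $\alpha$ requires memory $D$ deterministically, then it requires memory $\Omega(D^2/(nk^2\log^2n))$ with randomness.
\end{corollary}

\subsection{Multi-Pass Derandomization}

With several passes over the same stream, a mask chosen in a later pass changes the input that $A$ should have read in the earlier ones. We therefore make each pass tolerate the insertion of all later masks.

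\begin{theorem}\label{thm:multi}
If $A$ makes $q$ passes, then a deterministic $q$-pass algorithm has ratio $\alpha$ and memory $n^{1-\gamma}(ks\log n)^{O_q(1)}$, where $\gamma=1/(10^q+1)$.
\end{theorem}

\begin{proof}
Use $p=\lceil n^\gamma\rceil$ blocks. Step $i=(j-1)p+t$ processes $B_t$ in pass $j$. For a substream $Y$, let $\pi_i(Y)$ consist of $r$ and the configurations of $A_r$ after steps $1,\dots,i$. Write $\Delta_i(Y,Y')=\Delta(\pi_i(Y),\pi_i(Y'))$.

For every random set $Y$ below, the seed and the parts $Y\cap B_1,\dots,Y\cap B_p$ are independent. Hence $\Pr[\pi_i(Y)=\pi]=\Pr[r]\prod_t\varphi_t(\pi)$, where $\varphi_t(\pi)$ is the probability that $Y\cap B_t$ produces all transitions of $\pi$ that belong to block $t$. This has two consequences.
\begin{enumerate}
\item[(a)] For a fixed set $W$, we have $\Delta_i(Y,Y\cup W)\le\sum_t\Delta_i(Y,Y\cup(W\cap B_t))$. Indeed, the likelihood ratio on the left is the product of the ratios $\rho_t$ on the right, and $(1-\prod_t\rho_t)_+\le\sum_t(1-\rho_t)_+$.
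\item[(b)] If $Y$ and $Y'$ have the same law on the block of step $i$, then $\Delta_i(Y,Y')=\Delta_{i-1}(Y,Y')$. Indeed, both transcripts are extended by the same kernel $\varphi_t(\pi_i)/\varphi_t(\pi_{i-1})$.
\end{enumerate}

\emph{The algorithm.} Let $\kappa_q=2k$ and $\kappa_{j-1}=\Lambda\kappa_j^{10}$, where $\Lambda=Cpq\sigma\log n$ for a large constant $C$. In step $i=(j-1)p+t$, let $\omega$ consist of $r$ and the union $Y$ of all earlier masks. For $X\subseteq B_t$, let $\Phi(\omega,X)$ list the configurations of $A_r$ on $Y\cup X$ at the end of block $t$ in passes $1,\dots,j$. It takes at most $2^{q\sigma}$ values, and together with $\omega$ it determines $\pi_i(Y\cup X)$. Store a mask from Lemma \ref{le:mask} with $\eta=1/(8\kappa_j^5)$. At the end, return the best feasible stored set.

For $C$ large enough, $\kappa_{j-1}$ is at least $8\kappa_j^2$ plus the total size of the masks of pass $j$. So the memory is $O(n/p+\kappa_0)$. Since $\kappa_0\le(2k\Lambda)^{10^q}$, this is within the stated bound.

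\emph{The ratio.} Let $Y_j$ be the union of the masks of the first $j$ passes. We show by induction that
\begin{equation}\label{eq:ind}
\Delta_{jp}(Y_j,Y_j\cup W)\le1/\kappa_j\qquad\text{whenever }|W|\le\kappa_j .
\end{equation}
This is trivial for $j=0$. Let $j\ge1$, and suppose first that $W\subseteq B_t$. Put $i=(j-1)p+t$, and let $Z$ be the union of the masks of steps $1,\dots,i$. By (b) and the triangle inequality,
\[
\Delta_{jp}(Y_j,Y_j\cup W)=\Delta_i(Y_j,Y_j\cup W)\le\Delta_i(Y_j,Z)+\Delta_i(Z,Z\cup W)+\Delta_i(Z\cup W,Y_j\cup W).
\]
By \eqref{eq:mask}, the middle term is at most $\sqrt{2\eta\kappa_j}=1/(2\kappa_j^2)$. The sets $Y_j$ and $Z$ agree on $B_1,\dots,B_t$, so by (b) we may replace $i$ by $(j-1)p$ in the other two terms. Each of the four sets in these terms is the union of $Y_{j-1}$ with an independent random set of size at most $\kappa_{j-1}$. By induction and convexity, each of these two terms is at most $2/\kappa_{j-1}$. The total is at most $1/(2\kappa_j^2)+4/\kappa_{j-1}\le1/\kappa_j^2$.

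A general $W$ meets at most $\kappa_j$ blocks, so (a) gives \eqref{eq:ind}. Finally, take $j=q$ and $W=O$, and apply Lemma \ref{le:transfer}.
\end{proof}

\section{Separation for $d$-Knapsack}\label{sec:sep}

In this section, we show that the memory in the first part of Theorem \ref{thm:one} cannot be reduced to $\mathrm{poly}(k,s,\log n)$. An adversary can make useless whatever a deterministic algorithm stores. The difficulty is to do so while leaving \emph{every} substream, in every order, easy for a randomized algorithm. In our constraints, a random sample succeeds on long substreams and a tournament succeeds on short ones.

\subsection{The Constraints}

Fix integers $k,\beta\ge2$ and $a\ge1$ with $\beta^a\ge100k$. Put
\[
a_0=a,\qquad a_{\ell+1}=4a_\ell^2,\qquad w_\ell=\beta^{a_\ell},\qquad T=2w_{k-2},\qquad n=kT .
\]

A \emph{trace} is a sequence of sets $K(0),\dots,K(T)$ with $K(0)=\emptyset$ and $K(\tau)\subseteq K(\tau-1)\cup\{\tau\}$. Its \emph{width} is $\max_\tau|K(\tau)|$. It defines a digraph on $[T]$, with an arc from $v$ to each $u\in K(v-1)$.

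Start from a trace $K_0$ of width at most $w_0$. Let $K_{\ell+1}(\tau)$ be the set of vertices reachable from $K_\ell(\tau)$ along at most $2a_\ell$ arcs of the digraph of $K_\ell$. Note that $K_\ell(\tau)\subseteq K_{\ell+1}(\tau)$, and that these sets depend only on $K_0(0),\dots,K_0(\tau)$.

\begin{lemma}\label{le:trace}
Each $K_\ell$ is a trace of width at most $w_\ell$.
\end{lemma}

\begin{proof}
Assume this for $\ell$. A path starting in $K_\ell(\tau)$ starts either in $K_\ell(\tau-1)$ or at $\tau$. In the second case, its next vertex, if any, is in $K_\ell(\tau-1)$. So $K_{\ell+1}(\tau)\subseteq K_{\ell+1}(\tau-1)\cup\{\tau\}$. All out-degrees are at most $w_\ell$, so $|K_{\ell+1}(\tau)|\le w_\ell^{2a_\ell+2}\le w_{\ell+1}$.
\end{proof}

For $u\le\tau$, let $\lambda_\tau(u)$ be the least $\ell\le k-2$ with $u\in K_\ell(\tau)$, or $k-1$ if there is none. The \emph{level} of $u$ is $\lambda(u)=\lambda_T(u)$. Since $T>w_{k-2}$, some element has level $k-1$.

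The ground set consists of \emph{groups} $1,\dots,k$. Each group is a copy of $[T]$ with its own trace $K_0$. The name of an element is its group and its position in $[T]$. For each element $u$ of group $i$ and each $j\in\{i,\dots,k\}$, there is a row $(u,j)$ with capacity $3k$ and the following costs.
\begin{itemize}
\item The element $u$ costs $2k$.
\item If $j=i$, each $v>u$ of group $i$ costs $2k-\lambda_{v-1}(u)$, which lies in $[k+1,2k]$.
\item If $j>i$, each element of group $j$ costs $k+(j-i)-\lambda(u)$, which lies in $[2,2k-1]$.
\item All other elements cost $0$.
\end{itemize}
The rows with $j=i$ say exactly that a set has at most one element in each group. Given this, a row with $j>i$ can be violated only by $u$ together with one element of group $j$. Hence $S$ is feasible if and only if
\begin{equation}\label{eq:feas}
\text{its elements lie in distinct groups, and }\lambda(u)\ge j-i\text{ whenever }u,v\in S\text{ lie in groups }i<j .
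\end{equation}
There are $d\le kn$ rows. To obtain the standardized form of \cite{SZZ23}, where all costs are at least $1$, replace each cost $c$ by $kc+1$ and the capacity by $b=3k^2+k$. The feasible sets do not change.

Let $\mathcal C(k,\beta,a)$ be the class of instances obtained by choosing any such traces, any subset of the elements in any order, and any non-negative submodular $f$. This class is hereditary.

\subsection{Lower Bound for Deterministic Algorithms}

\begin{theorem}\label{thm:lower}
Every deterministic 1-pass algorithm for $\mathcal C(k,\beta,a)$ that stores at most $\beta^a$ elements has ratio at most $1/k$. This holds for $f(S)=|S|$, and even if the algorithm may keep any number of additional bits.
\end{theorem}

\begin{proof}
Present the groups in order, each in order of position. In group $i$, let $K_0(\tau)$ be the set of elements of this group that the algorithm stores after processing position $\tau$. This is a trace of width at most $w_0$. The costs of an element depend only on the traces before its arrival, so this defines an instance of the class.

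An element stored at the end was also stored when its group ended, so its level is $0$. By \eqref{eq:feas}, the output has at most one element. One element of level $k-1$ from each group gives a feasible set of size $k$.
\end{proof}

\subsection{Randomized Algorithm for One Group}

The costs of an element $v$ reveal $\lambda(u)$ for every $u$ in a lower group, and $\lambda_{v-1}(u)$ for every $u<v$ in its own group. So the levels in a group need not be known until a higher group appears. Algorithm \ref{alg:find} nevertheless loses at most one level.

\begin{algorithm}[ht]
\caption{\textsc{Find}$(h)$, for a stream $E$ of elements of one group}\label{alg:find}
\begin{algorithmic}[1]
\State Start with empty pools $P_0,P_1,\dots$ and an empty register $y$.
\State Maintain a uniformly random element of $E$ by reservoir sampling.
\For{each arriving element}
\State Add it to $P_0$.
\While{some pool $P_j$ has $\beta$ elements}
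\State Let $v$ be the element of $P_j$ with the largest position.
\State If some $u\in P_j\setminus\{v\}$ has $\lambda_{v-1}(u)\ge h$, set $y=u$.
\State Move $v$ to $P_{j+1}$ and empty $P_j$.
\EndWhile
\EndFor
\State\Return the sample, $y$, and the elements of all pools.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:find}
Let $0\le h\le k-2$, and let $E$ contain an element of level at least $h+1$. In any arrival order, \textsc{Find}$(h)$ uses memory $O(\beta\log n)$, and with probability at least $1-1/(100k)$ its output contains an element of level at least $h$.
\end{lemma}

\begin{proof}
An element reaches $P_j$ only after $\beta^j$ arrivals, which gives the memory bound. The case $h=0$ is trivial. For $h\ge1$, we are given some $o\in E\setminus K_h(T)$, and we need an element outside $K_{h-1}(T)$.
\begin{itemize}
\item Case 1: $|E|\ge w_{h-1}^2$. By Lemma \ref{le:trace}, the sample lies in $K_{h-1}(T)$ with probability at most $1/w_{h-1}\le1/(100k)$.
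\item Case 2: the register $y$ is set. Then $y\notin K_{h-1}(v-1)$ for some $v>y$. A trace never regains an element, so $y\notin K_{h-1}(T)$.
\item Case 3: $|E|<w_{h-1}^2=\beta^{2a_{h-1}}$, and $y$ is never set. Whenever $v$ is promoted, the digraph of $K_{h-1}$ has an arc from $v$ to every other member of its pool. Only pools with index below $2a_{h-1}$ are used. So some element $z$ of the final pools reaches $o$ along fewer than $2a_{h-1}$ arcs. If $z$ were in $K_{h-1}(T)$, then $o$ would be in $K_h(T)$. Hence $z\notin K_{h-1}(T)$.\qedhere
\end{itemize}
\end{proof}

\subsection{1-Pass Randomized Algorithm}

An element $u$ of group $i$ is \emph{$g$-safe} if $i\le g$ and $\lambda(u)\ge g-i$. By \eqref{eq:feas}, $g$-safe elements of distinct groups form a feasible set.

An element is \emph{late} if an element of a higher group arrived before it, and \emph{early} otherwise. We keep one element of the highest group seen so far, so the level of a late element is known when it arrives. The early elements arrive group by group, and those of group $i$ form \emph{phase $i$}. This phase \emph{closes} when the first element of a higher group arrives, and its levels become known at that moment.

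\begin{algorithm}[ht]
\caption{1-Pass Randomized Algorithm for $\mathcal C(k,\beta,a)$}\label{alg:rand}
\begin{algorithmic}[1]
\State Maintain the best set $S_0$ of at most one element.
\For{each $g\in[k-1]$ in parallel}
\State Feed the late $g$-safe elements to the algorithm of Lemma \ref{le:matroid}, for the matroid that allows one element per group. Call its output $S_1^g$.
\State $S_2^g=\emptyset$.
\For{each phase $i\le g$}
\State Put each element $u$ of the phase with $f(u\mid S_2^g)>0$ in bucket $\lfloor\log_2f(u\mid S_2^g)\rfloor$.
\State Let $m$ be the largest marginal value seen so far in the phase.
\State Run \textsc{Find}$(g-i)$ on each bucket $x$, and drop the bucket once $2^{x+1}<m/(100k)$.
\State When the phase closes, let $u$ be the $g$-safe returned element of largest marginal value.
\State If $u$ exists, add it to $S_2^g$ with probability $1/2$.
\EndFor
\EndFor
\State\Return the best of $S_0$ and all the sets $S_1^g,S_2^g$.
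\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
On every instance of $\mathcal C(k,\beta,a)$, Algorithm \ref{alg:rand} has the following properties.
\begin{itemize}
\item Its output is feasible and has expected value at least $\OPT/18$.
\item It makes 1 pass, runs in polynomial time and uses memory $O(\beta k\log k\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Singletons are feasible, and each $S_1^g$ and $S_2^g$ consists of $g$-safe elements of distinct groups. For each $g$, only $O(\log k)$ buckets are active at a time. Their indices and the value $m$ can be recomputed from stored elements. Since $k=O(\log n)$, Lemmas \ref{le:matroid} and \ref{le:find} give the memory bound.

If $|O|\le1$, then $S_0$ is optimal. Otherwise, let $z$ be the element of $O$ in the highest group, and call that group $g+1$. Split $O\setminus\{z\}$ into its late part $O_1$ and its early part $O_2$. By \eqref{eq:feas}, each $o\in O_1\cup O_2$ in group $i$ has $\lambda(o)\ge g-i+1$. In particular, it is $g$-safe. Thus
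\begin{equation}\label{eq:late}
f(\{z\})\le f(S_0)\qquad\text{and}\qquad f(O_1)\le6\,\E f(S_1^g).
\end{equation}

Write $S=S_2^g$, and let $S^{(i)}$ be its value at the start of phase $i$. Every phase $i\le g$ closes, because $z$ is in the stream. Let $\gamma_i\ge0$ be the marginal value of the element chosen in line 9, or $0$ if there is none. Then $\E f(S)\ge\frac12\sum_i\E\gamma_i$.

Let $o\in O_2$ lie in group $i$, and condition on the history before phase $i$. All marginal values are at most $\OPT$, since singletons are feasible. We claim that
\begin{equation}\label{eq:phase}
f(o\mid S^{(i)})_+\le2\,\E\gamma_i+\OPT/(100k).
\end{equation}
This is clear if $f(o\mid S^{(i)})\le\OPT/(100k)$. Otherwise the bucket of $o$ is never dropped, and its content is fixed by the conditioning. By Lemma \ref{le:find}, with probability at least $1-1/(100k)$ this bucket returns a $g$-safe element, and then $\gamma_i\ge f(o\mid S^{(i)})/2$. This proves \eqref{eq:phase}.

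Each element enters $S$ with probability at most $1/2$. Apply Lemma \ref{le:half} to $f(\cdot\cup O_2)$, and then use submodularity and \eqref{eq:phase}:
\[
\frac12f(O_2)\le\E f(S\cup O_2)\le\E f(S)+2\sum_i\E\gamma_i+\frac{\OPT}{100}\le5\,\E f(S)+\frac{\OPT}{100}.
\]
Let $F$ be the expected value of the output. A non-negative submodular function is subadditive, so with \eqref{eq:late} we get
\[
\OPT\le f(\{z\})+f(O_1)+f(O_2)\le(1+6+10)F+\OPT/50 .
\]
Hence $F\ge\frac{49}{850}\OPT\ge\OPT/18$.
\end{proof}

\begin{corollary}
For every fixed $k\ge2$ and infinitely many $n$, there is a hereditary class of $d$-knapsack instances on which a randomized 1-pass algorithm has expected value at least $\OPT/18$ with memory $O(k\log k\log n)$, while every deterministic 1-pass algorithm with ratio above $1/k$ stores $2^{\Omega((\log n)^c)}$ elements, where $c=2^{2-k}$.
\end{corollary}

\begin{proof}
Take $\beta=2$ and let $a$ grow. Since $4a_\ell=(4a)^{2^\ell}$ and $\log_2n=\log_2(2k)+a_{k-2}$, we have $a=\Omega((\log n)^c)$. Apply Theorems \ref{thm:lower} and \ref{thm:rand}.
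\end{proof}

One can instead fix $k$ and $a$ and let $\beta$ grow. Then $n$ is polynomial in $\beta$, the randomized memory is $O(\beta\log\beta)$, and the deterministic memory exceeds $\beta^a$. So no polynomial relates the two, even on streams of polynomial length.

\section{Conclusion and Future Work}\label{sec:con}

We have shown that randomness does not change the 1-pass approximation threshold for sublinear memory on any hereditary class, and that with semi-streaming memory it can improve the ratio from $1/k$ to a constant.

Three questions remain. First, when the randomized memory is polylogarithmic and $k$ is a large constant, the worst-case deterministic memory lies between $2^{(\log n)^{\Omega(1)}}$ and $\widetilde O(\sqrt n)$, and we do not know its true order. Second, it would be interesting to find a separation for a standard class, such as all $p$-systems. Third, our derandomization does not preserve the number of queries, so it does not decide whether deterministic algorithms match randomized ones when both make polynomially many queries.

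\end{document}
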